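# Box constrained quadratic programming with one or two negative eigenvalues: the optimal accuracy exponent under SETH as a function of the condition number

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization over the unit box of a quadratic function whose Hessian has $r$ negative eigenvalues and condition number at most $\kappa$, where $r\ge1$ and $\kappa>1$ are fixed. The known global algorithms solve $\mathcal O(\epsilon^{-r/2})$ convex subproblems to reach accuracy $\epsilon$, up to a factor polynomial in the dimension. First, for $r\le 2$ we give an algorithm that achieves every exponent larger than
$$\frac{r}{2+\frac4\pi\arctan(\kappa^{-1/2})}.$$
Second, we show for every $r$ that, under the strong exponential time hypothesis (SETH), no algorithm achieves a smaller exponent. With one negative eigenvalue, the optimal exponent under SETH thus increases from $1/3$ to $1/2$ as $\kappa$ ranges over $(1,\infty)$. For $r\ge3$ the algorithm also improves on $r/2$, but the two bounds do not meet. Both bounds rest on the best constant for the map $u\mapsto|u|$ in a fractional Sobolev seminorm, which we determine.

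**Keywords** Quadratic programming · Negative eigenvalues · Condition number · Fractional Sobolev spaces · Computational complexity

**Mathematics Subject Classification** 90C20 · 90C26 · 90C60 · 46E35

## 1 Introduction

This paper concerns the box constrained quadratic program
$$\min\ f(x)=x^TQx+q^Tx\quad\text{s.t. } x\in[0,1]^n, \tag{1}$$
where the data are rational and $Q$ is symmetric. Let $\mathcal Q(r,\kappa)$ be the class of instances in which $Q$ has exactly $r$ negative eigenvalues and every eigenvalue satisfies $\kappa^{-1/2}\le|\lambda|\le\kappa^{1/2}$. Up to a scaling of the objective, the latter condition says that $Q$ has condition number at most $\kappa$. An *$\epsilon$-solution* is a feasible point whose value exceeds the optimal value $f^*$ by at most $\epsilon$, where $0<\epsilon<1$.

Pardalos and Vavasis [16] proved that quadratic programming is NP-hard with one negative eigenvalue. Chen and Xia [2] gave a direct reduction for the box, using exponentially large coefficients. Vavasis [21] designed an approximation algorithm whose dependence on the accuracy is $\epsilon^{-r/2}$, and Del Pia [3] obtained a polynomial-time approximation algorithm for fixed $r$ in the Turing model.

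Luo, Bai, Lim and Peng [11] write $Q=Q_+-C^TC$ and branch on $t=Cx\in[t_l,t_u]\subset\mathbb R^r$. The complexity bound for their algorithm ADMBB, which also allows linear and convex quadratic constraints, is
$$\prod_{i=1}^r\left\lceil\frac{\sqrt r\,(t_u^i-t_l^i)}{2\sqrt\epsilon}\right\rceil$$
convex subproblems. For $r=1$, their algorithm GSA needs $\mathcal O(\epsilon^{-1/2}\log(1/\epsilon))$ subproblems. The same square root appears in the approximation of solution paths of parametric convex programs [5,12]. To our knowledge, no exponent below $r/2$ was known for $\mathcal Q(r,\kappa)$.

We ask how far these bounds can be improved on $\mathcal Q(r,\kappa)$. Let $\alpha_r(\kappa)$ be the infimum of all $\alpha\ge0$ for which some deterministic algorithm finds an $\epsilon$-solution of every instance in $\mathcal Q(r,\kappa)$ in time $\epsilon^{-\alpha}L^{\mathcal O(1)}$. Here $L$ is the encoding length of $(Q,q,\epsilon)$.

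We use SETH [7] only through the following consequence: there is no $\delta>0$ such that satisfiability of CNF formulas with $N$ variables and $n_c$ clauses can be decided in time $2^{(1-\delta)N}(N+n_c)^{\mathcal O(1)}$. Our main result is as follows.

**Theorem 1.1** *Fix $r\ge1$ and $\kappa>1$, and let $\sigma=\frac2\pi\arctan(\kappa^{-1/2})\in(0,\frac12)$.*

(i) *We have $\alpha_r(\kappa)\le \dfrac r{2+2\sigma}$ if $r\le2$, and $\alpha_r(\kappa)\le \dfrac r2-\sigma$ if $r\ge3$.*

(ii) *Under SETH, $\alpha_r(\kappa)\ge \dfrac r{2+2\sigma}$.*

*In particular, under SETH, $\alpha_r(\kappa)=r/(2+2\sigma)$ for $r=1,2$.*

For example, SETH gives $\alpha_1(3)=3/8$ and $\alpha_2(3)=3/4$. Any fixed bound on the condition number lowers the exponent $r/2$ of [11,21], while under SETH the gain tends to zero as $\kappa\to\infty$. The proof of (ii) also shows that problem (1) is NP-hard on $\mathcal Q(1,\kappa)$ for every $\kappa>1$.

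For (i), we use the bi-convex reformulation of [11], but we replace secant relaxations by interpolation of primal and dual solutions. The optimality conditions take the classical modulus form $z=W|z|+\text{affine}$ [20], with $\|W\|<1$. An absorption argument in the manner of Meyers [13] then gives a dimension-free smoothness estimate for the parametric solution.

This argument needs the norm of $u\mapsto|u|$ on $H^s$ for $1<s<3/2$. Boundedness is due to Bourdaud and Meyer [1] and Oswald [15], and Musina and Nazarov [14] showed that the seminorm strictly increases when $u$ changes sign. We are not aware of an earlier determination of the best constant. The resulting number $2\sigma$ is also the Hölder exponent found by Piccinini and Spagnolo [17] for planar isotropic elliptic equations.

For (ii), we penalize a system of absolute value equations, as Fearnley et al. [4] penalize the gates of a piecewise linear circuit. Kontogiannis et al. [8] observed that the exponentially decreasing gate weights in [4] leave at most one negative eigenvalue per input. Such weights are not available when $\kappa$ is fixed. We use instead a contractive system built from the near-extremal functions of the Sobolev inequality.

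Section 2 proves the sharp inequality. Section 3 presents the algorithm and estimates its complexity. Section 4 constructs the hard instances, and Sect. 5 lists some open questions.

## 2 A sharp inequality for the absolute value

In this section, we bound the Sobolev seminorm of $|u|$ by that of $u$ and exhibit near-extremal functions. Throughout, $s=1+\beta$ with $0<\beta<1$, and $\hat u(\xi)=\int u(x)e^{-i\xi x}dx$. For real $u,v\in H^s(\mathbb R)$, put
$$\langle u,v\rangle_s=\frac1{2\pi}\int|\xi|^{2s}\,\hat u\,\overline{\hat v}\,d\xi,\qquad [u]_s^2=\langle u,u\rangle_s .$$
If $u-c\in H^s(\mathbb R)$ for a constant $c$, then $[u]_s$ means $[u-c]_s$. Piecewise linear functions are always continuous and have finitely many pieces. Those with compact support lie in $H^s(\mathbb R)$ for $s<3/2$.

By [14, Theorem 2], if $u,v\in H^s(\mathbb R)$ have disjoint compact supports, then
$$\langle u,v\rangle_s=c_s\iint\frac{u(x)v(y)}{|x-y|^{1+2s}}\,dx\,dy,\qquad c_s=\frac{\Gamma(2s+1)\sin\pi\beta}{\pi}. \tag{2}$$
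Let $\gamma_s=\Gamma(s+\frac12)^2/\pi$. The beta integral gives
$$c_s\int_0^\infty\frac{\lambda^{s-1/2}}{(1+\lambda)^{1+2s}}\,d\lambda=\gamma_s\sin\pi\beta. \tag{3}$$

We begin with a formula that contains Hardy's inequality for fractional integrals [6, Theorem 329].

**Lemma 2.1** *Let $\chi\in C_c^\infty(\mathbb R)$. Let $\varphi(x)=x^{s-1/2}\chi(\ln x)$ for $x>0$, and $\varphi(x)=0$ otherwise. Then*
$$[\varphi]_s^2=\frac1{2\pi}\int\left|\frac{\Gamma(s+\frac12+i\xi)}{\Gamma(\frac12+i\xi)}\right|^2|\hat\chi(\xi)|^2d\xi\ \ge\ \gamma_s\int_0^\infty\frac{\varphi(x)^2}{x^{2s}}\,dx. \tag{4}$$

*Proof* Let $g$ be the Riemann–Liouville derivative of $\varphi$ of order $s$ [18]. It vanishes for $x\le0$ and satisfies $\hat g=(i\xi)^s\hat\varphi$ and
$$\varphi(x)=\frac1{\Gamma(s)}\int_0^x(x-y)^{s-1}g(y)\,dy.$$
Put $g_1(v)=e^{v/2}g(e^v)$, so that $\|g_1\|_2=\|g\|_2=[\varphi]_s$. The substitution $x=e^v$, $y=e^{v-a}$ gives $\chi=k*g_1$, where
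$$k(a)=\frac{(1-e^{-a})^{s-1}e^{-a/2}}{\Gamma(s)}\,\mathbf 1_{a>0},\qquad \hat k(\xi)=\frac{\Gamma(\frac12+i\xi)}{\Gamma(s+\frac12+i\xi)}.$$
The equality in (4) follows from Plancherel's theorem. Since $k\ge0$, we have $|\hat k|\le\hat k(0)=\gamma_s^{-1/2}$. Together with $\int\chi^2=\int\varphi^2x^{-2s}dx$, this gives the inequality. □

We pass to intervals by inversion, a device used for $s<1$ by Loss and Sloane [10].

**Lemma 2.2** *If $u\in H^s(\mathbb R)$ vanishes outside $[a,b]$, then*
$$[u]_s^2\ge\gamma_s\int_a^bu(x)^2\left((x-a)^{-2s}+(b-x)^{-2s}\right)dx .$$

*Proof* By scaling, assume $[a,b]=[0,1]$. By shrinking the support, mollifying and applying Fatou's lemma, we may assume $u\in C_c^\infty(0,1)$.

Let $\tilde u(x)=x^{2s-1}u(1/x)$. Passing from $u$ to $\tilde u$ replaces $\chi(v)$ by $\chi(-v)$ in Lemma 2.1, so $[\tilde u]_s=[u]_s$. Since $\tilde u\in C_c^\infty(1,\infty)$, we can apply (4) to $\tilde u(1+\cdot)$ and obtain
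$$[u]_s^2\ge\gamma_s\int_1^\infty\frac{\tilde u(x)^2}{(x-1)^{2s}}dx=\gamma_s\int_0^1u(y)^2\left(\frac1y+\frac1{1-y}\right)^{2s}dy .$$
The claim follows because $2s\ge1$. □

For $0<\beta<\frac12$, define
$$m(\beta)=\sqrt{\frac{1+\sin\pi\beta}{1-\sin\pi\beta}}=\tan\left(\frac\pi4+\frac{\pi\beta}2\right).$$

**Theorem 2.1** *Let $0<\beta<\frac12$. Then $[\,|u|\,]_s\le m(\beta)[u]_s$ for all $u\in H^s(\mathbb R)$. The same holds when $u$ is a constant plus a compactly supported piecewise linear function.*

*Proof* First let $u$ be piecewise linear with compact support. Write $u=\sum_i\pm u_i$, where $u_i\ge0$ is piecewise linear, vanishes outside $[a_i,b_i]$, and $b_i\le a_{i+1}$. Formula (2) holds for $u_i,u_j$ even if their supports touch: translate them apart and use monotone convergence. Put
$$S_0=\sum_i[u_i]_s^2,\qquad S_1=2\sum_{i<j}\langle u_i,u_j\rangle_s .$$
All terms of $S_1$ are nonnegative. Hence $[\,|u|\,]_s^2=S_0+S_1$ and $[u]_s^2\ge S_0-S_1$, and it suffices to show $S_1\le S_0\sin\pi\beta$.

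For $i<j$, $x\in(a_i,b_i)$ and $y\in(a_j,b_j)$, we have
$$2u_i(x)u_j(y)\le u_i(x)^2\left(\frac{y-a_j}{b_i-x}\right)^{s-1/2}+u_j(y)^2\left(\frac{b_i-x}{y-a_j}\right)^{s-1/2}.$$
Since $y-a_j\le y-b_i$, relation (3) gives
$$c_s\sum_{j>i}\int_{a_j}^{b_j}\left(\frac{y-a_j}{b_i-x}\right)^{s-1/2}\frac{dy}{(y-x)^{1+2s}}\le\frac{\gamma_s\sin\pi\beta}{(b_i-x)^{2s}} .$$
The second term is treated symmetrically. By (2) and Lemma 2.2,
$$S_1\le\gamma_s\sin\pi\beta\,\sum_i\int_{a_i}^{b_i} u_i(x)^2\left((b_i-x)^{-2s}+(x-a_i)^{-2s}\right)dx\le S_0\sin\pi\beta .$$

Compactly supported piecewise linear functions are dense in $H^s(\mathbb R)$, and $[\cdot]_s$ is lower semicontinuous on $L^2$. This proves the first statement.

Finally, let $u=c+v$ with $v$ piecewise linear and compactly supported. Let $\chi\ge0$ be piecewise linear, compactly supported and equal to $1$ on $[-1,1]$. For large $R$, the function $c\chi(\cdot/R)+v$ has absolute value $|c|\chi(\cdot/R)+|u|-|c|$. Apply the inequality to this function and use $[\chi(\cdot/R)]_s^2=R^{1-2s}[\chi]_s^2\to0$. □

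The next lemma shows that the constant $m(\beta)$ is best possible, in the uniform form needed in Sect. 4.

**Lemma 2.3** *Let $0<\beta_0<\frac12$ and $\rho_0\,m(\beta_0)>1$. There are $\gamma>0$ and a nonnegative $\chi\in C_c^\infty(\mathbb R)$ such that the functions $\psi_\beta(x)=\operatorname{sign}(x)|x|^{\beta+1/2}\chi(\ln|x|)$ satisfy*
$$\rho_0^2\,[\,|\psi_\beta|\,]_{1+\beta}^2-[\psi_\beta]_{1+\beta}^2\ge\gamma\qquad\text{for all }\beta\in[\beta_0,1-\beta_0].$$

*Proof* Fix a nonnegative $\chi_1\in C_c^\infty(\mathbb R)$ with $\int\chi_1^2=1$. Let $\chi=R^{-1/2}\chi_1(\cdot/R)$, and let $\varphi$ be as in Lemma 2.1. The multiplier in (4) is continuous and grows polynomially, so $[\varphi]_s^2\to\gamma_s$ as $R\to\infty$. By (2) and (3),
$$\langle\varphi,\varphi(-\cdot)\rangle_s=c_s\int_0^\infty\frac{\lambda^{s-1/2}}{(1+\lambda)^{1+2s}}\int\chi_1(v)\,\chi_1\!\Big(v+\frac{\ln\lambda}R\Big)dv\,d\lambda\ \to\ \gamma_s\sin\pi\beta .$$
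By dominated convergence, both limits are uniform for $\beta\in[\beta_0,1-\beta_0]$.

We have $\psi_\beta=\varphi-\varphi(-\cdot)$ and $|\psi_\beta|=\varphi+\varphi(-\cdot)$. The left side of the claimed inequality therefore tends uniformly to
$$2\gamma_s\left(\rho_0^2(1+\sin\pi\beta)-(1-\sin\pi\beta)\right).$$
This is bounded below by a positive constant, because $\sin\pi\beta\ge\sin\pi\beta_0$ and $\rho_0m(\beta_0)>1$. □

## 3 A primal-dual interpolation algorithm

In this section, we prove Theorem 1.1(i). We assume for now that a decomposition
$$Q=H-C^TC,\qquad C\in\mathbb R^{r\times n},\qquad \kappa^{-1/2}I\preceq H\preceq\kappa^{1/2}I,\qquad\|C\|\le2\kappa^{1/4} \tag{5}$$
is given. Its computation is discussed at the end of the section.

### 3.1 The algorithm

Following [11], consider the bi-convex function
$$F(x,t)=x^THx+q^Tx-2t^TCx+\|t\|^2=f(x)+\|Cx-t\|^2 .$$
For $t\in\mathbb R^r$, let $x(t)$ be the unique minimizer of $F(\cdot,t)$ over $[0,1]^n$, and let $y(t)=Hx(t)+q/2-C^Tt$. Both maps are continuous and piecewise affine, with finitely many pieces. The optimality condition reads
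$$y(t)^T(x-x(t))\ge0\qquad\text{for all }x\in[0,1]^n. \tag{6}$$
Define the *gap* between two parameters $a,b\in\mathbb R^r$ by
$$G(a,b)=-(x(a)-x(b))^T(y(a)-y(b)).$$
By (6), $G(a,b)\ge0$.

**Lemma 3.1** *Let $x^*$ be an optimal solution of (1), and let $t^*=Cx^*$ be a convex combination $\sum_i\lambda_it_i$. Then $\bar x=\sum_i\lambda_ix(t_i)$ satisfies $f(\bar x)\le f^*+\max_{i,j}G(t_i,t_j)$.*

*Proof* We have $\nabla_xF(\bar x,t^*)=2\sum_i\lambda_iy(t_i)$. By convexity and (6),
$$\begin{aligned}f(\bar x)-f^*&\le F(\bar x,t^*)-F(x^*,t^*)\le2\sum_i\lambda_iy(t_i)^T(\bar x-x^*)\\&\le2\sum_i\lambda_iy(t_i)^T(\bar x-x(t_i))=\sum_{i,j}\lambda_i\lambda_jG(t_i,t_j).\end{aligned}$$
This proves the claim. □

**Algorithm 3.1** (*Primal-dual interpolation*)

**Input:** $H$, $C$, $q$ and $\epsilon$.

**Step 0** Let $D$ be the least positive integer with $C[0,1]^n\subseteq[-D,D]^r$. Set $\Omega=\{[-D,D]^r\}$.

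**Step 1** Remove a cube $S$ from $\Omega$. Compute $x(v)$ and $y(v)$ at each vertex $v$ of $S$. Let $G(S)$ be the largest gap between two vertices.

**Step 2** If $G(S)>\epsilon$, split $S$ into $2^r$ equal cubes and add them to $\Omega$. Otherwise, minimize $f$ over the convex hull of the points $x(v)$ and record a minimizer.

**Step 3** If $\Omega\ne\emptyset$, go to Step 1. Otherwise, output the best recorded point.

On termination, some unsplit cube contains $t^*$, so the output is an $\epsilon$-solution by Lemma 3.1. The problem in Step 2 is a quadratic program over a simplex with $2^r$ vertices. For fixed $r$, it is solved exactly in polynomial time by enumerating faces.

We remark that the secant relaxation does not benefit from good conditioning. For $f=2x_1x_2$ on $[0,1]^2$, the condition number is $1$, and every feasible value of $t=(x_1-x_2)/\sqrt2$ is attained at an optimal solution. The secant bound on an interval $[l,u]$ of such values is at most $f^*-(u-l)^2/4$. Hence order $\epsilon^{-1/2}$ intervals are needed to certify optimality with that bound.

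### 3.2 Complexity of the algorithm

Let $\rho_\kappa=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The addition formula for the tangent gives
$$\rho_\kappa\,m(\sigma)=1. \tag{7}$$
Fix $0<\beta<\sigma$ and $s=1+\beta$. In this subsection, $K$ denotes constants that depend only on $r$, $\kappa$ and $\beta$.

Put $z(t)=x(t)-y(t)$ and $w(t)=x(t)+y(t)$. By (6), $x(t)$ is the projection of $z(t)$ onto the box. Hence $w_j$ is a $1$-Lipschitz function of $z_j$, namely
$$w_j=|z_j|\ \text{ if }z_j\le1,\qquad w_j=1-|z_j-1|\ \text{ if }z_j\ge0. \tag{8}$$
Eliminating $x(t)$ gives
$$z(t)=Ww(t)+(I+W)(C^Tt-q/2),\qquad W=(I-H)(I+H)^{-1}, \tag{9}$$
and $\|W\|\le\rho_\kappa$ by (5). It follows that
$$\|z(a)-z(b)\|\le\frac{1+\rho_\kappa}{1-\rho_\kappa}\|C\|\,\|a-b\|\le2\kappa\|a-b\|,$$
and therefore
$$4G(a,b)=\|z(a)-z(b)\|^2-\|w(a)-w(b)\|^2\le4\kappa^2\|a-b\|^2. \tag{10}$$
The next lemma shows that, on average, the gap is of higher order than (10) suggests.

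**Lemma 3.2** *Let $B=[-4D,4D]^r$ and $\|v\|\le1/(4\kappa)$. Then*
$$\int_BG(p,p+v)\,dp\le KD^r\|v\|^{2s}.$$

*Proof* Write $v=he$ with $\|e\|=1$, and let $\delta=1/(2\kappa)$. Fix $p\in\mathbb R^r$. Let $\tau(\theta)=\max\{0,\delta-|\theta-\delta|\}$, which equals $\theta$ on $[0,\delta]$. Put
$$Z(\theta)=z(p+\tau(\theta)e),\qquad V(\theta)=w(p+\tau(\theta)e).$$
Each coordinate of $Z$ and $V$ is a constant plus a compactly supported piecewise linear function. The range of $Z_j$ has length at most $1$, so one of the two formulas in (8) holds for all $\theta$.

Write $[Z]_s^2=\sum_j[Z_j]_s^2$. Theorem 2.1 gives $[V]_s\le m(\beta)[Z]_s$. Hence, by (9),
$$[Z]_s\le\rho_\kappa m(\beta)[Z]_s+2\|C\|\,[\tau]_s .$$
Here $[Z]_s$ is finite, and $\rho_\kappa m(\beta)<1$ by (7). Thus $[Z]_s\le K$ and $[V]_s\le K$.

By (8), $\|Z'\|=\|V'\|$ almost everywhere. Using (10), $G\ge0$ and the Cauchy–Schwarz inequality, we obtain
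$$\begin{aligned}4\int_0^{\delta/2}G(p+\theta e,p+\theta e+v)\,d\theta&\le\int_{\mathbb R}\left(\|Z(\theta+h)-Z(\theta)\|^2-\|V(\theta+h)-V(\theta)\|^2\right)d\theta\\&\le\int_{\mathbb R}\left(h^2\|V'(\theta)\|^2-\|V(\theta+h)-V(\theta)\|^2\right)d\theta\\&\le h^{2s}[V]_s^2 .\end{aligned}$$
The last step follows from Plancherel's theorem and the bound
$$\xi^2-4\sin^2(\xi/2)\le\min\{\xi^2,\xi^4\}\le|\xi|^{2s}.$$
Every chord of $B$ parallel to $v$ is covered by $KD$ segments of length $\delta/2$. Fubini's theorem completes the proof. □

We next bound the gap at the vertices of a cube by an average.

**Lemma 3.3** *Let $S$ be a cube of side $h$, and let $S^+$ be the concentric cube of side $4h$. Then*
$$G(S)\le Kh^{-2r}\iint_{S^+\times S^+}G(p,p')\,dp\,dp'.$$

*Proof* For compactly supported signed measures, write $G(\mu,\nu)=\iint G\,d\mu\,d\nu$. If $\mu$ and $\nu$ have the same mass and the same first moment, then $\int y\,d(\mu-\nu)=H\int x\,d(\mu-\nu)$. Hence
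$$G(\mu-\nu,\mu-\nu)=2\Big(\int x\,d(\mu-\nu)\Big)^TH\Big(\int x\,d(\mu-\nu)\Big)\ge0,$$
that is,
$$2G(\mu,\nu)\le G(\mu,\mu)+G(\nu,\nu). \tag{11}$$

For $a\in S$, let $\delta_a$ be the point mass at $a$. Let $\mu_a$ and $\mu_a'$ be the uniform probability measures on the cubes with center $a$ and sides $h$ and $3h$. Both cubes lie in $S^+$, and $\mu_b\le3^r\mu_a'$ for all $a,b\in S$. By $G\ge0$ and (11),
$$2G(\delta_a,\mu_b)\le2\cdot3^rG(\delta_a,\mu_a')\le3^rG(\mu_a',\mu_a').$$
Applying (11) to $\delta_a+\mu_b$ and $\delta_b+\mu_a$ now gives
$$2G(a,b)\le3^rG(\mu_a',\mu_a')+3^rG(\mu_b',\mu_b')+G(\mu_a,\mu_a)+G(\mu_b,\mu_b).$$
Each measure on the right has density at most $h^{-r}$ and is supported in $S^+$. □

**Theorem 3.1** *Assume (5), and let $0<\beta<\sigma$. Algorithm 3.1 solves at most $Kn^{r/2}\epsilon^{-r/(2+2\beta)}$ convex subproblems if $r\le2$, and at most $Kn^{r/2}\epsilon^{-(r/2-\beta)}$ if $r\ge3$.*

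*Proof* It suffices to count the cubes that are split. Note that $D\le K\sqrt n$. At most $KD^r$ cubes have side larger than $h_0=1/(16\kappa\sqrt r)$.

Consider the cubes of one generation, with side $h\le h_0$. The cubes $S^+$ lie in $B$ and cover each point at most $5^r$ times. By Lemmas 3.3 and 3.2,
$$\sum_SG(S)\le Kh^{-2r}\int_{\|v\|_\infty\le4h}\int_BG(p,p+v)\,dp\,dv\le KD^rh^{2s-r}.$$
Therefore at most
$$KD^r\min\{h^{-r},\,h^{2s-r}/\epsilon\}$$
cubes of this generation are split. By (10), none is split if $\kappa^2rh^2\le\epsilon$.

We now sum over the generations. If $r\le2$, then $2s>r$, and the terms decrease geometrically on both sides of $h=\epsilon^{1/(2s)}$. The sum is at most $KD^r\epsilon^{-r/(2s)}$. If $r\ge3$, then $2s<r$, and the sum of $h^{2s-r}/\epsilon$ is dominated by its last term. The total is then at most $KD^r\epsilon^{s-1-r/2}$. □

*Proof of Theorem 1.1(i)* Let $\lambda_i$ be the negative eigenvalues of $Q$, with orthonormal eigenvectors $p_i$. If $C$ has rows $\sqrt{2|\lambda_i|}\,p_i^T$, then $\|C\|^2\le2\sqrt\kappa$, and the eigenvalues of $Q+C^TC$ are the absolute values of those of $Q$. Thus (5) holds.

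To obtain rational data, fix $\kappa'>\kappa$. An approximate spectral decomposition with any fixed accuracy in the spectral norm can be computed in polynomial time (see [3] for Jacobi's method in rational arithmetic). Forming $C$ from it and rounding gives rational matrices $C$ and $H=Q+C^TC$ that satisfy (5) with $\kappa'$ in place of $\kappa$.

The vertices of all cubes have encoding length $\mathcal O(\log(2n/\epsilon))$, so each convex subproblem is solved exactly in time $L^{\mathcal O(1)}$ [9]. Apply Theorem 3.1, letting $\kappa'\downarrow\kappa$ and $\beta\uparrow\sigma$. □

## 4 A lower bound under SETH

In this section, we prove Theorem 1.1(ii). In Sect. 4.1, we construct a contractive absolute value system that turns an input $t\in[0,1]$ into $M$ bumps of height about $M^{-1-\beta}$. In Sect. 4.2, we chain copies of this system so that $r$ inputs encode a truth assignment. In Sect. 4.3, we convert the chain into an instance of $\mathcal Q(r,\kappa)$.

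Throughout, $\beta\in(0,\frac12)$ and a rational $\rho\in(0,1)$ are fixed, and they satisfy $\rho\,m(\beta)>1$.

### 4.1 The basic system

A *test* is a functional $\ell(u)=\sum_i\ell_iu(t_i)$ with finitely many $t_i\in[0,1]$ and $\sum_i\ell_i=0$. We write $\hat\ell(\xi)=\sum_i\ell_ie^{-i\xi t_i}$, and $\mathrm{id}$ denotes the function $t\mapsto t$.

Given a grid $\mathcal G=\{0,1/J,\dots,1\}$, a *grid function* is a continuous function on $[0,1]$ that is linear between consecutive grid points and does not have strictly opposite signs at consecutive grid points. The absolute value of a grid function is again a grid function.

**Lemma 4.1** *There exist $M=2^k$ with $k$ even, a rational $\theta\in[M^{-1-\beta},1]$, a grid $\mathcal G$, and grid functions $u_1,\dots,u_p,\Lambda_0,\dots,\Lambda_{M-1}$ with rational values on $\mathcal G$, such that the following hold.*

(i) *$\Lambda_j$ has range $[0,1]$ and vanishes outside $[\frac{j+1/4}M,\frac{j+3/4}M]$.*

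(ii) *Every test $\ell$ supported on $\mathcal G$ satisfies*
$$\sum_i\ell(u_i)^2+\theta^2\sum_j\ell(\Lambda_j)^2\le\rho^2\Big(\sum_i\ell(|u_i|)^2+\ell(\mathrm{id})^2\Big). \tag{12}$$

*Proof* Choose $0<\beta_0<\beta$ and $\rho_0<\rho$ with $\rho_0m(\beta_0)>1$. Take $\gamma$ and $\psi_b$, $b\in[\beta_0,1-\beta_0]$, from Lemma 2.3. Fix a smooth $\Lambda:\mathbb R\to[0,1]$ supported in $[\frac14,\frac34]$ with $\Lambda(\frac12)=1$, and for now let $\Lambda_j(t)=\Lambda(Mt-j)$. Below, $M$ is large, and $K,c$ denote positive constants independent of $M$, $\mathcal G$ and $\ell$.

*Step 1: a continuous family.* Put
$$T=(\ln M)^2,\qquad Y=(1-2\beta_0)T,\qquad b(y)=\beta_0+\frac yT,\qquad E(y)=e^{-(3+2\beta_0)y-y^2/T}.$$
For $y\in[0,Y]$ and $a\in\mathbb R$, define
$$u_{y,a}(t)=e^yE(y)^{1/2}\,\psi_{b(y)}\big(e^y(t-a)\big).$$
Let $\Phi_b=\rho_0^2\,\big|\widehat{|\psi_b|}\big|^2-|\hat\psi_b|^2$. Plancherel's theorem gives
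$$\int_0^Y\!\!\int_{\mathbb R}\left(\rho_0^2\,\ell(|u_{y,a}|)^2-\ell(u_{y,a})^2\right)da\,dy=\frac1{2\pi}\int|\hat\ell|^2P\,d\xi, \tag{13}$$
where
$$P(\xi)=\int_0^YE(y)\,\Phi_{b(y)}(\xi e^{-y})\,dy .$$
Let $P_0(\xi)=M^{-3-2\beta_0}\min\{1,(M/\xi)^6\}$. We claim that
$$cP_0(\xi)\le P(\xi)+K(1+\xi^2)^{-2}\qquad\text{for all }\xi. \tag{14}$$

The functions $\psi_b$ and $|\psi_b|$ are smooth, with a common compact support and uniformly bounded third derivatives. Hence $\Phi_b(\xi)$ is even in $\xi$, continuous in $(b,\xi)$, and bounded in absolute value by $K\min\{1,\xi^{-6}\}$. By Lemma 2.3,
$$\int_{\mathbb R}e^{(3+2b)v}\,\Phi_b(e^v)\,dv\ge\pi\gamma. \tag{15}$$
For $y\in[0,Y]$, a change of variable gives
$$\frac{P(e^y)}{E(y)}=\int_{y-Y}^{y}e^{(3+2b(y))v-v^2/T}\,\Phi_{b(y)-v/T}(e^v)\,dv. \tag{16}$$

The integrands in (15) and (16) are bounded in absolute value by $Ke^{-|v|}$. Fix $v_0$, independent of $M$, such that the range $|v|>v_0$ contributes at most $\gamma/2$ in absolute value to each integral. On $|v|\le v_0$, the difference of the two integrands, with $b=b(y)$, tends to zero uniformly as $M\to\infty$. Thus, for large $M$,
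$$P(e^y)\ge\gamma E(y)\qquad\text{if } v_0\le y\le Y-v_0.$$

On $[0,Y]$, the function $E$ is decreasing, while $E(y)e^{6y}$ has logarithmic derivative $3-2b(y)\ge1$. Moreover, $\ln M\le Y$ and $E(\ln M)=M^{-3-2\beta_0}/e$. It follows that $P_0(e^y)\le eE(y)$ on $[0,Y]$. This proves (14) for $e^{v_0}\le|\xi|\le e^{Y-v_0}$.

For $|\xi|\le e^{v_0}$, we have $|P|+P_0\le K$. For $|\xi|\ge e^{Y-v_0}$, the same growth property of $E(y)e^{6y}$ and the identity $E(Y)=e^{-4Y}$ give
$$|P(\xi)|+P_0(\xi)\le K\xi^{-6}E(Y)e^{6Y}=Ke^{2Y}\xi^{-6}\le K\xi^{-4}.$$
This proves (14).

*Step 2: two estimates for tests.* Let $g=\sum_j\ell(\Lambda_j)\Lambda_j$. Then $\ell(g)=\sum_j\ell(\Lambda_j)^2$. Since the supports of the $\Lambda_j$ are disjoint,
$$\|g\|_2^2+M^{-6}\|g'''\|_2^2=\frac KM\,\ell(g).$$
By Fourier inversion and the Cauchy–Schwarz inequality,
$$\ell(g)^2\le \frac KM\,\ell(g)\int\frac{|\hat\ell(\xi)|^2}{1+(\xi/M)^6}\,d\xi .$$
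Consequently,
$$M^{-2-2\beta_0}\sum_j\ell(\Lambda_j)^2\le K\int|\hat\ell|^2P_0\,d\xi. \tag{17}$$

Next let $\phi(a)=\ell(|\cdot-a|)$. Then $\phi''=2\sum_i\ell_i\delta_{t_i}$. Also, $\phi$ equals $\ell(\mathrm{id})$ for $a\le0$ and $-\ell(\mathrm{id})$ for $a\ge1$. Define $\phi_0(a)=\phi(a)-(1-2a)\ell(\mathrm{id})$ on $[0,1]$, and $\phi_0=0$ elsewhere. Then $\phi''=\phi_0''+2\ell(\mathrm{id})(\delta_1-\delta_0)$, so
$$2|\hat\ell|\le\xi^2|\hat\phi_0|+4|\ell(\mathrm{id})|.$$
Plancherel's theorem yields
$$\int\frac{|\hat\ell|^2}{(1+\xi^2)^2}\,d\xi\le K\Big(\int_0^1\phi(a)^2da+\ell(\mathrm{id})^2\Big). \tag{18}$$
Combining (13), (14), (17) and (18), we find a constant $K_0$, independent of $M$, such that
$$\iint\ell(u_{y,a})^2+cM^{-2-2\beta_0}\sum_j\ell(\Lambda_j)^2\le\rho_0^2\iint\ell(|u_{y,a}|)^2+K_0\Big(\int_0^1\phi^2+\ell(\mathrm{id})^2\Big). \tag{19}$$

*Step 3: passage to a finite rational family.* All $\psi_b$ vanish on a common neighborhood of $0$, and $y\le Y$. We can therefore choose a multiple $J$ of $4M$ so large that no $u_{y,a}$ has strictly opposite signs at consecutive points of $\mathcal G$.

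From now on, $\ell$ is supported on $\mathcal G$. Then $\phi$ is linear between grid points, so $\int_0^1\phi^2\le J^{-1}\sum_{a\in\mathcal G}\phi(a)^2$. For $a\in\mathcal G$, define the grid function
$$v_a(t)=\rho_0^{-1}(K_0/J)^{1/2}(t-a).$$
These functions satisfy
$$K_0\int_0^1\phi^2\le\rho_0^2\sum_a\ell(|v_a|)^2,\qquad\sum_a\ell(v_a)^2\le2K_0\rho_0^{-2}\,\ell(\mathrm{id})^2 .$$
Moreover, $\sum_a\ell(|v_a|)^2>0$ if $\ell\ne0$, since otherwise $\phi$ would vanish identically. Put $K_1=K_0(1+2\rho_0^{-2})$. As $\rho>\rho_0$, inequality (19) gives, for all $\ell\ne0$,
$$\begin{aligned}&\iint\ell(u_{y,a})^2+\sum_a\ell(v_a)^2+cM^{-2-2\beta_0}\sum_j\ell(\Lambda_j)^2\\&\qquad<\rho^2\Big(\iint\ell(|u_{y,a}|)^2+\sum_a\ell(|v_a|)^2\Big)+K_1\ell(\mathrm{id})^2 .\end{aligned}$$

This is a strict inequality between quadratic forms on a finite-dimensional space, so it survives small perturbations. The integrands are continuous in $(y,a)$ and have compact support. Replace the two integrals by Riemann sums with the same nodes and positive weights, and absorb the square roots of the weights into the functions. Then multiply the inequality by $\rho^2/K_1$, again rescaling the functions $u_{y,a}$ and $v_a$. We obtain (12), strictly for $\ell\ne0$, for a finite family $u_1,\dots,u_p$ and every $\theta$ with
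$$\theta^2\le c\rho^2K_1^{-1}M^{-2-2\beta_0}.$$
Since $\beta_0<\beta$, such a rational $\theta\in[M^{-1-\beta},1]$ exists when $M$ is a large power of $4$.

Finally, perturb the nonzero grid values of the $u_i$ to rationals of the same sign. Perturb the grid values of the $\Lambda_j$ that lie in $(0,1)$ to rationals in $(0,1)$. Replacing all functions by their linear interpolants on $\mathcal G$ gives (i) and (ii). □

The objects in Lemma 4.1 depend only on $\rho$ and $\beta$. They are constants of the reduction.

### 4.2 Encoding truth assignments

We now compose the basic system with itself, in the same way that tent maps are composed to produce many oscillations [19].

**Proposition 4.1** *Fix $r\ge1$. Given $N$, one can compute in polynomial time an integer $d=\mathcal O(N)$, a rational $(d-r)\times d$ matrix $A$ with $\|A\|\le\rho$, a rational vector $b$, distinct indices $i_1,\dots,i_N$, and a rational $\eta\in(0,1]$ with $1/\eta=\mathcal O(2^{(1+\beta)N/r})$, such that the following holds. For every $\zeta\in\{-1,1\}^N$, there is $z\in[-1,1]^d$ with*
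$$z'=A|z|+b,\qquad\zeta_l\,z_{i_l}\ge\eta\quad(l=1,\dots,N). \tag{20}$$
*Here $z'$ is $z$ without its first $r$ coordinates, and $|z|$ is taken coordinatewise.*

*Proof* Take the objects of Lemma 4.1, and write $j_1,\dots,j_k$ for the binary digits of $j\in\{0,\dots,M-1\}$. For $S\subseteq\{1,\dots,k\}$, define
$$g_S=M^{-1/2}\sum_j(-1)^{\sum_{i\in S}j_i}\Lambda_j,\qquad\tau=\sum_j\Lambda_j .$$
The Walsh–Hadamard matrix is orthogonal, and the $\Lambda_j$ have disjoint supports. Hence
$$\sum_S\ell(g_S)^2=\sum_j\ell(\Lambda_j)^2,\qquad|g_S|=M^{-1/2}\tau,\qquad\tau=M^{-1/2}\sum_S|g_S|. \tag{21}$$

Let $u=(u_i)$ and $g=(g_S)$. By (12) and (21), the rule
$$(\ell(|u|),\ell(\mathrm{id}))\mapsto(\ell(u),\theta\ell(g))$$
defines a rational linear map of norm at most $\rho$ on a rational subspace. Extend it by zero on the orthogonal complement, and call the result $A_0$. Taking $\ell=\delta_t-\delta_0$, we obtain a rational $b_0$ with
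$$\begin{pmatrix}u(t)\\\theta g(t)\end{pmatrix}=A_0\begin{pmatrix}|u(t)|\\t\end{pmatrix}+b_0 \tag{22}$$
for $t\in\mathcal G$. Both sides are linear between grid points, so (22) holds on $[0,1]$.

Let $\nu=\lceil N/(rk)\rceil$. Given $t_0\in[0,1]$, define for $h=1,\dots,\nu$
$$t_h=\tau(t_{h-1}),\qquad U_h=\theta^{h-1}u(t_{h-1}),\qquad V_h=\theta^hg(t_{h-1}).$$
By (22),
$$\begin{pmatrix}U_h\\V_h\end{pmatrix}=A_0\begin{pmatrix}|U_h|\\\theta^{h-1}t_{h-1}\end{pmatrix}+\theta^{h-1}b_0 .$$
The number $\theta^{h-1}t_{h-1}$ equals $|t_0|$ if $h=1$. If $h>1$, it is by (21) the inner product of $|V_{h-1}|$ with the rational unit vector $M^{-1/2}(1,\dots,1)^T$.

Thus $z=(t_0,U_1,V_1,\dots,U_\nu,V_\nu)$ satisfies an equation of the form in (20) with one input, and the data of this equation do not depend on $t_0$. Different values of $h$ use disjoint sets of coordinates of $|z|$, so the matrix has norm at most $\rho$.

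Now let $j^1,\dots,j^\nu\in\{0,\dots,M-1\}$ be arbitrary. Set $t_\nu=1$. For $h=\nu,\dots,1$, use Lemma 4.1(i) to choose $t_{h-1}$ with $\Lambda_{j^h}(t_{h-1})=t_h$. Then $t_h=\tau(t_{h-1})$, and every $t_h$ is at least $1/(4M)$. The coordinate of $V_h$ indexed by $S=\{i\}$ has sign $(-1)^{j^h_i}$ and absolute value at least $\theta^\nu/(4M^{3/2})$. The signs of these $k\nu$ coordinates can therefore be prescribed freely.

Take $r$ disjoint copies of this system, listing the inputs first. They provide $rk\nu\ge N$ such coordinates. Multiply $z$ and $b$ by a small positive rational constant to ensure $\|z\|_\infty\le1$. The bound on $\eta$ follows from $\theta^{-\nu}\le2^{(1+\beta)k\nu}=\mathcal O(2^{(1+\beta)N/r})$. □

### 4.3 The reduction

**Theorem 4.1** *Fix $r\ge1$, $\kappa>1$ and $\beta\in(\sigma,\frac12)$. From a CNF formula with $N$ variables and $n_c$ clauses, one can compute in polynomial time an instance of $\mathcal Q(r,\kappa)$ with $\mathcal O(N+n_c)$ variables and a rational $\epsilon\in(0,1)$ with*
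$$1/\epsilon=\mathcal O\left((Nn_c)^2\,2^{(2+2\beta)N/r}\right),$$
*such that satisfiability of the formula can be decided in polynomial time from any $\epsilon$-solution.*

*Proof* By (7), there is a rational $\rho$ with $1/m(\beta)<\rho<\rho_\kappa$. Apply Proposition 4.1. We may assume that no clause contains a variable twice.

The variables of the instance are $x^+,x^-\in[0,1]^d$ and $v\in[0,1]^{n_c}$. Put $z=x^+-x^-$ and $w=x^++x^-$. Associate $x^+_{i_l}$ with the $l$th Boolean variable and $x^-_{i_l}$ with its negation. Let $L_j$ be the sum of the variables associated with the literals of clause $j$. Let $\omega=\delta/(Nn_c)$, where $\delta\in(0,1)$ is a rational constant chosen below. Define
$$\begin{aligned}f_0&=2(x^+)^Tx^-+(z'-Aw-b)^T(I-AA^T)^{-1}(z'-Aw-b),\\f&=f_0+\sum_{j=1}^{n_c}\big(v_j-\omega(L_j-\eta)\big)^2 .\end{aligned}$$
Apart from a known additive constant, $f$ has the form (1). Each of its terms is nonnegative on the box.

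We first compute the spectrum. The quadratic part of $2f_0$ is
$$\|w\|^2-\|z\|^2+2(z'-Aw)^T(I-AA^T)^{-1}(z'-Aw). \tag{23}$$
Since $\|w\|^2+\|z\|^2=2(\|x^+\|^2+\|x^-\|^2)$, the eigenvalues of the quadratic part of $f_0$ in $(x^+,x^-)$ are those of (23) in $(w,z)$.

A singular value decomposition of $A$ splits (23) orthogonally. The $r$ input coordinates of $z$ give the eigenvalue $-1$, and $r$ directions of $w$ give the eigenvalue $1$. Each of the $d-r$ singular values $a\in[0,\rho]$ gives a form in two scalar variables,
$$\bar w^2-\bar z^2+\frac{2(\bar z-a\bar w)^2}{1-a^2}=\frac{(1+a^2)(\bar w^2+\bar z^2)-4a\bar w\bar z}{1-a^2}.$$
Its eigenvalues are $\frac{1-a}{1+a}$ and $\frac{1+a}{1-a}$.

Hence $f_0+\|v\|^2$ has exactly $r$ negative eigenvalues, and the absolute values of all its eigenvalues lie in
$$\left[\frac{1-\rho}{1+\rho},\frac{1+\rho}{1-\rho}\right]\subset(\kappa^{-1/2},\kappa^{1/2}).$$
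The map $(x^+,x^-)\mapsto(\omega L_j)_j$ has norm at most $\omega\sqrt{Nn_c}\le\delta$. The quadratic parts of $f$ and $f_0+\|v\|^2$ therefore differ by a matrix of norm at most $2\delta$. For a sufficiently small $\delta$, depending only on $\rho$ and $\kappa$, Weyl's inequality shows that the instance belongs to $\mathcal Q(r,\kappa)$.

Suppose that the formula is satisfiable. Take $z$ from (20) for a satisfying assignment, and let $x^+,x^-$ be its positive and negative parts. Then $f_0=0$ and $\eta\le L_j\le N$ for all $j$. The choice $v_j=\omega(L_j-\eta)\in[0,1]$ gives $f=0$.

Suppose that the formula is unsatisfiable, and consider any feasible point. Declare the $l$th variable true if $x^+_{i_l}\ge x^-_{i_l}$. Some clause $j$ is violated. Each variable in $L_j$ is the smaller member of its pair, and so is at most $\sqrt f$. Since $v_j\ge0$,
$$\omega\eta\le\omega L_j+\big|v_j-\omega(L_j-\eta)\big|\le(\omega N+1)\sqrt f\le2\sqrt f .$$
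Thus $f\ge\omega^2\eta^2/4$ on the whole box.

Set $\epsilon=\omega^2\eta^2/5$. An $\epsilon$-solution has value at most $\epsilon$ if and only if the formula is satisfiable. □

*Proof of Theorem 1.1(ii)* Suppose that an algorithm runs in time $\epsilon^{-\alpha}L^{\mathcal O(1)}$ on $\mathcal Q(r,\kappa)$, with $\alpha<r/(2+2\sigma)$. Choose $\beta\in(\sigma,\frac12)$ such that $\alpha(2+2\beta)/r<1$. By Theorem 4.1, satisfiability can then be decided in time $2^{\alpha(2+2\beta)N/r}(N+n_c)^{\mathcal O(1)}$. This contradicts SETH. □

Since the reduction runs in polynomial time, we also have the following consequence, which needs no hypothesis.

**Corollary 4.1** *For every $\kappa>1$, problem (1) is NP-hard on $\mathcal Q(1,\kappa)$.*

## 5 Conclusions

We studied quadratic programs over the unit box with a fixed number $r$ of negative eigenvalues and a fixed bound $\kappa>1$ on the condition number. Interpolation of primal and dual solutions improves the exponent $r/2$ of the known global algorithms for every $r$ and $\kappa$. For $r\le2$, the resulting exponent $r/(2+\frac4\pi\arctan\kappa^{-1/2})$ is optimal under SETH.

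Three questions remain. First, for $r\ge3$ we have shown only that $r/(2+2\sigma)\le\alpha_r(\kappa)\le r/2-\sigma$, with the lower bound under SETH. Closing this gap may require cells other than cubes. Second, Lemma 3.2 uses the fact that the two bounds on each variable are a unit distance apart, and we have not determined the exponent for boxes with very unequal sides. Third, our results are worst-case estimates, and Algorithm 3.1 has not been tested numerically.
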